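\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\K}{\mathfrak{K}}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{The exact Turing complexity of learning enumerable families of algebraic structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Learning Enumerable Families of Structures}
\institute{}
\maketitle

\begin{abstract}
Bazhenov and San Mauro showed that the Halting set learns every learnable finite family of computable structures. We determine how far this result extends. An oracle $X$ learns every learnable, uniformly computable family of pairwise nonisomorphic structures if and only if $X\geq_T\emptyset'$ and $X'\geq_T\emptyset'''$. If isomorphism types may be repeated, the second condition becomes $X'\geq_T\emptyset^{(4)}$. Each bound is attained by a single family of graphs, and the same conditions describe the oracles that learn finite families uniformly from their indices. We also solve the problem of Bazhenov and San Mauro on lowness: an oracle is low for learning arbitrary families of computable structures if and only if it is computable from a $1$-generic set below $\emptyset'$. For uniformly computable families, every $3$-generic set is low, but some $2$-generic sets are not.
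\end{abstract}

\section{Introduction}

In Gold's model of inductive inference~\cite{Gold}, a learner reads an infinite stream of data and must converge to a correct description of its source. A basic problem for any version of this model is to find the oracles at the two extremes: those which learn everything that can be learned, and those which do not help at all. For computable functions, the former are the high sets, by Adleman and Blum~\cite{AB}. The latter are the sets computable from a $1$-generic set below $\emptyset'$, by Slaman and Solovay~\cite{SS}. For languages given by texts, no oracle has maximal power~\cite{JS}.

We study both extremes for the learning of algebraic structures up to isomorphism, a paradigm introduced in~\cite{FKS,BFS}. Bazhenov and San Mauro~\cite{BS} proved that $\emptyset'$ learns every learnable finite family of computable structures, and that some learnable pair has no computable learner. They asked whether a weaker oracle could replace $\emptyset'$, and they proposed to characterize the oracles that are \emph{low for learning structures}.

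Their upper bound is not uniform, because it chooses a suitable tuple in each structure. The choice is free for one finite family. It has to be paid for when the family is infinite, or when the learner receives the family as an input. We find its exact price. Suppose that the indices of the structures form a set which is c.e.\ in $Y$. We prove that $X$ learns all learnable families of this kind if and only if $X\geq_T\emptyset'$ and
\[
\begin{array}{ll}
X'\geq_T (Y\oplus\emptyset'')', &\quad\text{when each isomorphism type is listed once;}\\[2pt]
X'\geq_T (Y\oplus\emptyset''')', &\quad\text{when repetitions are allowed}
\end{array}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $Y=\emptyset$, these conditions are already necessary for learning pairs of graphs from their indices (Theorem~\ref{thm:uniform}). One step of the proof shows that $\emptyset'$ cannot be weakened in the theorem of~\cite{BS}.

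We then show that the oracles which are low for arbitrary families are exactly those of Slaman and Solovay. For restricted families, lowness follows the hierarchy of genericity. The $1$-, $2$-, and $3$-generic sets are low for, respectively, finite families, uniformly computable families without repetitions, and all uniformly computable families. Our constructions show that the numbers $2$ and $3$ are optimal (Theorems~\ref{thm:low} and~\ref{thm:generic}).

Three further papers are close to ours. Fokina, K\"otzing, and San Mauro~\cite{FKS} considered one-to-one enumerations of equivalence structures, for which they proved that $\emptyset''$ suffices and computable learners do not. Cipriani and Rossegger~\cite{CR} studied families with repetitions in the Borel setting. Our upper bound uses effective forms of their criterion for learnability, and of their observation that isomorphism inside a learnable family is a $\Pi^0_4$ condition. Finally, Stephan and Terwijn~\cite{ST} showed that $\mathbf{0}''$ is the least degree of a universal text learner which is given a set of indices for a class of languages.

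\section{Preliminaries}

For computability theory we follow~\cite{Soare}. We code tuples of each fixed length by a computable bijection $\langle\cdot\rangle$ whose value is at least as large as each entry. We write $\rho\prec G$ if the binary string $\rho$ is an initial segment of $G$. A total function $k$ \emph{bounds} a partial function $h$ if $h(n)\leq k(n)$ for all $n\in\dom h$.

\subsubsection*{Structures and tests.}
Signatures are finite and relational, and structures have domain $\omega$. A \emph{tuple} of a structure is a nonempty finite sequence of distinct elements. For a tuple $\sigma$ of $\A$, let $\A[\sigma]$ be the structure on $\{0,\dots,|\sigma|-1\}$ for which $i\mapsto\sigma(i)$ is an embedding into $\A$. These are precisely the initial pieces of the copies of $\A$.

We write $(\A,\sigma)\leq_1(\B,\tau)$ if every finitary universal formula true of $\sigma$ in $\A$ is true of $\tau$ in $\B$. In this case, for every $\tau'\supseteq\tau$ there is $\sigma'\supseteq\sigma$ with $\A[\sigma']=\B[\tau']$. The relation holds whenever some embedding of $\B$ into $\A$ sends $\tau$ to $\sigma$. We say that $\B$ \emph{realizes} $(\A,\sigma)$ if $(\A,\sigma)\leq_1(\B,\tau)$ for some $\tau$.

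A \emph{test} is a sentence $\exists\bar x\bigwedge_j\chi_j(\bar x)$, where the $\chi_j$ are countably many finitary universal formulas. A sequence of tests is \emph{$X$-effective} if their lists of variables are computable and their sets of conjuncts are $X$-c.e., uniformly.

\subsection{The framework (for arbitrary families)}

A \emph{family} $\K=(\A_i)_{i\in I}$ is given by a uniformly computable sequence $(\A_i)_{i\in\omega}$ of structures in one signature and by a set $I\subseteq\omega$. Its \emph{members} are the $\A_i$ with $i\in I$.

\begin{itemize}
\item $\K$ is \emph{$Y$-enumerable} if $I$ is c.e.\ in $Y$, and \emph{enumerable} if $I$ is c.e. Up to reindexing, the nonempty enumerable families are the uniformly computable sequences of structures.
\item $\K$ is \emph{Friedberg} if $\A_i\not\cong\A_j$ for all distinct $i,j\in I$.
\item A \emph{learner} is a total function $M$ which assigns a number to each structure whose domain is a finite initial segment of $\omega$. Its \emph{limit} on a structure $\mathcal S$ is the eventual value, if there is one, of $M(\mathcal S[0,\dots,n])$.
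\item A number $e$ is \emph{correct} for $\mathcal S$ if $e\in I$ and $\A_e\cong\mathcal S$. The learner $M$ \emph{learns} $\K$ if it has a correct limit on every copy of every member.
\item $\K$ is \emph{learnable} if some learner learns it. An oracle $X$ \emph{learns} $\K$ if some $X$-computable learner does.
\end{itemize}

Finite Friedberg families give the setting of~\cite{BS}. The setting of~\cite{BFS} is obtained by letting $I$ be the full index set of a class in a given effective enumeration. Totality is no restriction, since a learner can repeat an old conjecture while it waits for a computation. Likewise, the symbol ``?'' can be replaced by $0$.

We say that $M$ \emph{separates} $\A$ and $\B$ if it has a limit on all their copies, and no limit on a copy of $\A$ is also a limit on a copy of $\B$. Our lower bounds use only that a successful learner converges on the members and separates the nonisomorphic ones. Hence they hold for every choice of the hypothesis space.

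The next lemma is a variant of one direction of the syntactic characterization of learnability in~\cite{BFS}.

\begin{lemma}\label{lem:tests}
Let $(\theta_t)_{t\in\omega}$ be an $X$-effective sequence of tests, let $t\mapsto e_t$ be computable, and let $S$ be a $\Sigma^0_2(X)$ set. Suppose that each member of $\K$ satisfies $\theta_t$ for some $t\in S$. Suppose also that, for $t\in S$, the number $e_t$ is correct for every member satisfying $\theta_t$. Then $X$ learns $\K$.
\end{lemma}

\begin{proof}
Write $t\in S\Leftrightarrow\exists r\forall s\,Q(t,r,s)$ with $Q\leq_T X$. List all triples $(t,r,\bar b)$, where $\bar b$ is a sequence of numbers matching the variables of $\theta_t$. On input $\mathcal S$, such a triple is \emph{refuted} at stage $n$ if $Q(t,r,s)$ fails for some $s\leq n$, or if $\bar b$ lies in $\mathcal S[0,\dots,n]$ and falsifies there a conjunct of $\theta_t$ enumerated by stage $n$. The learner outputs $e_t$ for the first unrefuted triple among the first $n$, and outputs $0$ if there is none.

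Refutation is permanent. A triple is never refuted exactly when $r$ witnesses $t\in S$ and $\bar b$ witnesses $\mathcal S\models\theta_t$. On a copy of a member such triples exist, and the learner settles on the first one. \qed
\end{proof}

A tuple $\sigma$ \emph{locks $M$ on $\A$ with value $e$} if $M(\A[\tau])=e$ for all tuples $\tau\supseteq\sigma$. Then $e$ is the limit of $M$ on some copy of $\A$. This notion is due to Blum and Blum~\cite{BB}, and it was adapted to structures in~\cite{FKS,BFS}. For $X$-computable $M$ and computable $\A$, it is $\Pi^0_1(X)$, uniformly in their indices.

\begin{lemma}\label{lem:lock}
\begin{enumerate}
\item[(a)] If $M$ has a limit on every copy of $\A$, then some tuple locks $M$ on $\A$.
\item[(b)] If $\sigma$ locks $M$ on $\A$ and $(\A,\sigma)\leq_1(\B,\tau)$, then $\tau$ locks $M$ on $\B$ with the same value. In particular, $M$ does not separate $\A$ and $\B$.
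\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, enumerate $\A$ by alternately appending the least unused element and passing to an extension on which $M$ changes its value. This gives a copy on which $M$ has no limit.

(b) Each $\B[\tau']$ with $\tau'\supseteq\tau$ equals $\A[\sigma']$ for some $\sigma'\supseteq\sigma$. \qed
\end{proof}

\section{An upper bound for enumerable families}

As in~\cite{BS}, we recognize a structure by the universal type of one of its tuples. The oracle $X$ will enumerate the types, and its jump will select the tuples.

\begin{theorem}\label{thm:upper}
Let $\K$ be a learnable $Y$-enumerable family, and let $X\geq_T\emptyset'$. Then $X$ learns $\K$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\K$ is Friedberg and $X'\geq_T(Y\oplus\emptyset'')'$;
\item[(b)] $X'\geq_T(Y\oplus\emptyset''')'$.
\end{enumerate}
\end{theorem}

\begin{proof}
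For a tuple $\sigma$ of $\A_i$, let $\theta_{i,\sigma}$ be the test whose conjuncts are all the universal formulas true of $\sigma$. These tests form a $\emptyset'$-effective sequence. A structure satisfies $\theta_{i,\sigma}$ if and only if it realizes $(\A_i,\sigma)$. The relation $\A_j\models\theta_{i,\sigma}$ is $\Sigma^0_3$, since it says that
\[
\exists\tau\,\forall\chi\,\big(\A_i\not\models\chi(\sigma)\ \vee\ \A_j\models\chi(\tau)\big),
\]
where $\chi$ ranges over universal formulas. Put
\[
S=\{(i,\sigma): i\in I\ \&\ \neg(\exists j\in I)(\A_j\not\cong\A_i\ \&\ \A_j\models\theta_{i,\sigma})\}.
\]
By Lemma~\ref{lem:lock}, applied to any learner for $\K$, each $i\in I$ has some $\sigma$ with $(i,\sigma)\in S$. Attach the conjecture $i$ to $\theta_{i,\sigma}$. By Lemma~\ref{lem:tests}, it remains to check that $S\leq_T X'$.

In case (a), we may replace $\A_j\not\cong\A_i$ by $j\neq i$. So $S$ is a difference of two sets c.e.\ in $Y\oplus\emptyset''$. In case (b), for $i,j\in I$ we have
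\[
\A_j\not\cong\A_i\ \Leftrightarrow\ \exists\sigma\,(\A_j\not\models\theta_{i,\sigma}).
\]
Indeed, the forward implication is witnessed by any $\sigma$ with $(i,\sigma)\in S$, and the other is trivial. The right-hand side is $\Sigma^0_4$. So $S$ is a difference of two sets c.e.\ in $Y\oplus\emptyset'''$. \qed
\end{proof}

\begin{remark}
Suppose that every pair of nonisomorphic members of $\K$ has a computable learner. Then the bound in (a) suffices even with repetitions. Indeed, for computable $M$, the sentence ``some tuple of length $r$ locks $M$ with value $e$'' is a test with a c.e.\ set of conjuncts. So two members are nonisomorphic exactly when some test with a c.e.\ set of conjuncts distinguishes them, which is a $\Sigma^0_3$ condition. Thus the extra jump in (b) can only be forced by pairs of the kind discovered in~\cite{BS}.
\end{remark}

\section{A lower bound for enumerable families}

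We now show that every hypothesis on $X$ in Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
Let $Y$ be any set.
\begin{enumerate}
\item[(a)] There is a $Y$-enumerable Friedberg family of graphs which is learned by exactly those $X$ with $X\geq_T\emptyset'$ and $X'\geq_T(Y\oplus\emptyset'')'$.
\item[(b)] There is a $Y$-enumerable family of graphs which is learned by exactly those $X$ with $X\geq_T\emptyset'$ and $X'\geq_T(Y\oplus\emptyset''')'$.
\end{enumerate}
\end{theorem}

In particular, $\emptyset'$ fails on some learnable enumerable Friedberg family, and $\emptyset''$ fails on some learnable enumerable family. By taking $Y=X'$, one sees that no oracle $X$ learns all learnable families.

The bounds for $Y=\emptyset$ also measure the nonuniformity of the theorem of~\cite{BS}. Say that $X$ learns a class of finite families \emph{uniformly} if a single $X$-computable procedure, given any list of computable indices for structures $\A_0,\dots,\A_r$ forming a family in the class, acts as a learner for $(\A_i)_{i\leq r}$.

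\begin{theorem}\label{thm:uniform}
\begin{enumerate}
\item[(a)] $X$ uniformly learns the learnable finite Friedberg families if and only if $X\geq_T\emptyset'$ and $X'\geq_T\emptyset'''$.
\item[(b)] $X$ uniformly learns the learnable finite families, with repetitions allowed, if and only if $X\geq_T\emptyset'$ and $X'\geq_T\emptyset^{(4)}$.
\end{enumerate}
Both statements remain true if only lists of two graphs are considered.
\end{theorem}

The two theorems are proved together. We first code sets of numbers into graphs, then construct suitable lists of sets, and finally verify the bounds.

\subsection*{Preliminaries of the construction}

For $x\in\omega$ and $W\subseteq\omega$, the \emph{flower} with \emph{colour} $x$ and \emph{label} $W$ is the following graph. It consists of two cycles of length $2x+3$ and, for each $l\in W$, one cycle of length $2l+4$. These cycles share one vertex, the \emph{centre}, and are otherwise disjoint. Note that the flower has no other cycles, and that it embeds into any flower with the same colour and a larger label.

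We use the coding at two levels $d\in\{2,3\}$. Level $3$ serves for this section, and level $2$ for the next one. Put
\[
Z_2=\emptyset,\qquad Z_3=\{\langle p,m\rangle: m<|W_p|\}.
\]
Both sets are c.e.\ and coinfinite. Moreover $Z_3\equiv_T\emptyset'$, because $\langle p,0\rangle\in Z_3$ if and only if $W_p\neq\emptyset$. At level $d$, a \emph{core} is a flower with label $Z_d$, and a \emph{decoy} is a flower with label $Z_d\cup\{l\}$ for some $l\notin Z_d$.

For $E\subseteq\omega$, let $\Gr_d(E)$ be the disjoint union of
\begin{itemize}
\item infinitely many copies of every decoy of every colour;
\item infinitely many copies of the core of colour $x$, for each $x\in E$.
\end{itemize}
The labels at level $3$ are a version of Alaev's family, which is the main tool of~\cite[Section~4]{BS}.

\begin{lemma}\label{lem:code}
\begin{enumerate}
\item[(a)] From a $\Sigma^0_d$ index of $E$, one can effectively find a computable copy of $\Gr_d(E)$, together with a program giving the colour of the flower of each vertex.
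\item[(b)] There is a $Z_d$-effective sequence of tests $(\gamma_x)_{x\in\omega}$ such that $\Gr_d(E)\models\gamma_x$ if and only if $x\in E$. Hence $\Gr_d(E)\cong\Gr_d(F)$ if and only if $E=F$.
\item[(c)] Let $\sigma$ be a tuple of $\Gr_d(E)$. If the colours of all cores met by $\sigma$ belong to $F$, then $\Gr_d(F)$ realizes $(\Gr_d(E),\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sets $Z_d\cup\{l\geq n:[n,l)\subseteq Z_d\}$, for $n\in\omega$, are uniformly c.e.\ and are exactly the labels of decoys. We also define uniformly c.e.\ labels $L_{x,t}$.

For $d=2$, write $x\in E\Leftrightarrow\exists t\,(W_{p(x,t)}=\emptyset)$ with $p$ computable. Let $L_{x,t}$ be $\emptyset$ if $W_{p(x,t)}=\emptyset$, and $\{0\}$ otherwise. For $d=3$, write $x\in E\Leftrightarrow\exists t\,(W_{p(x,t)}\text{ is infinite})$, and let
\[
L_{x,t}=Z_3\cup\{\langle p(x,t),m\rangle: m\in\omega,\ m\leq|W_{p(x,t)}|\}.
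\]
In both cases, $L_{x,t}$ equals $Z_d$ if $t$ witnesses $x\in E$, and it is the label of a decoy otherwise.

For each $x$, build infinitely many flowers of colour $x$ with each decoy label and with each label $L_{x,t}$. When a number enters a label, attach the corresponding cycle using fresh vertices. The result is a computable copy of $\Gr_d(E)$.

(b) Let $\gamma_x$ say that there are two cycles of length $2x+3$ which meet in exactly one vertex $c$, and that for each $l\notin Z_d$ the vertex $c$ lies on no cycle of length $2l+4$.

(c) Match the flowers met by $\sigma$ with distinct isomorphic flowers of $\Gr_d(F)$, and let $\tau$ be the tuple corresponding to $\sigma$. Every flower of $\Gr_d(F)$ embeds into a decoy, and $\Gr_d(E)$ has infinitely many copies of each decoy. So the matching extends to an embedding of $\Gr_d(F)$ into $\Gr_d(E)$ which sends $\tau$ to $\sigma$. \qed
\end{proof}

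A \emph{$\Sigma^0_d$ list} $(E_i)_{i\in I}$ is a uniformly $\Sigma^0_d$ sequence $(E_i)_{i\in\omega}$ together with a set $I$. By item (a), it gives a family $(\Gr_d(E_i))_{i\in I}$. A number $x$ is \emph{private} to a set $E$ of the list if $x\in E$ and $x$ belongs to no set of the list different from $E$. If every set of the list has a private element, then the family is learnable: apply Lemma~\ref{lem:tests} to the tests $\gamma_x$, with a sufficiently strong oracle.

The next two lemmas extract information from a learner and from its jump. The first adapts the classical argument that the languages $\emptyset'\cup\{l\}$ have no computable text learner~\cite{OSW}.

\begin{lemma}\label{lem:halting}
If $M$ separates $\Gr_3(E)$ and $\Gr_3(F)$, then $M\geq_T\emptyset'$.
\end{lemma}

\begin{proof}
Let $\sigma$ lock $M$ on $\Gr_3(E)$ with value $e$. Given $l\in\omega$, take the finitely many flowers met by $\sigma$, and enlarge the label of each core among them to $Z_3\cup\{l\}$. Let $\mathcal C_l$ be the disjoint union of these flowers and $\Gr_3(F)$. We claim that
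\begin{equation}\label{eq:halting}
l\notin Z_3\ \Leftrightarrow\ M(\mathcal C_l[\tau])\neq e\text{ for some tuple }\tau\supseteq\sigma\text{ of }\mathcal C_l.
\end{equation}
If $l\notin Z_3$, then the flowers added to $\Gr_3(F)$ are decoys, so $\mathcal C_l\cong\Gr_3(F)$. By separation, $\sigma$ does not lock $M$ on $\mathcal C_l$ with value $e$. If $l\in Z_3$, then no label has changed. By sending the flowers of $\Gr_3(F)$ into unused decoys, we embed $\mathcal C_l$ into $\Gr_3(E)$ while fixing $\sigma$. By Lemma~\ref{lem:lock}(b), $\sigma$ locks $M$ on $\mathcal C_l$ with value $e$. This proves~(\ref{eq:halting}).

The set $\{\mathcal C_l[\tau]:\tau\supseteq\sigma\}$ does not change if $\Gr_3(F)$ is replaced by the computable graph $\Gr_3(\emptyset)$, since these graphs embed into each other. The other flowers of $\mathcal C_l$, and the position of $\sigma$ in them, are described by $l$ and a fixed finite amount of data. So this set is c.e., uniformly in $l$. By~(\ref{eq:halting}), the complement of $Z_3$ is c.e.\ in $M$, and hence $Z_3\leq_T M$. \qed
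\end{proof}

Applied to the learnable pair $\Gr_3(\{0\})$, $\Gr_3(\{1\})$, the lemma gives a negative answer to the question in~\cite[Section~3]{BS}.

Let $h$ be a partial function, let $(N_n)_{n\in\omega}$ be a sequence of sets, and let $n\in\dom h$. An \emph{$h$-rival} of $N_n$ is a set $F\neq N_n$ such that $N_n\cap[0,h(n))\subseteq F$.

\begin{lemma}\label{lem:bound}
Let $(N_n)_{n\in\omega}$ be uniformly $\Sigma^0_d$, and let $(M_n)_{n\in\omega}$ be uniformly $X$-computable learners such that $M_n$ has a limit on every copy of $\Gr_d(N_n)$. Suppose that, for each $n\in\dom h$, there is an $h$-rival $F$ of $N_n$ such that $M_n$ separates $\Gr_d(N_n)$ and $\Gr_d(F)$. Then $X'$ computes a bound for $h$.
\end{lemma}

\begin{proof}
Using $X'$, find a tuple $\sigma_n$ which locks $M_n$ on the computable copy of $\Gr_d(N_n)$. Let $k(n)$ be the largest colour of a flower met by $\sigma_n$. If $k(n)<h(n)$, then by Lemma~\ref{lem:code}(c) the graph of every $h$-rival realizes $(\Gr_d(N_n),\sigma_n)$. This contradicts Lemma~\ref{lem:lock}(b). \qed
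\end{proof}

Finally, we need a normal form. If $h$ is partial computable in $Y\oplus\emptyset^{(d)}$, then there are a $\Pi^0_d$ set $V$ and a nonempty set $T\leq_T Y$ such that
\begin{equation}\label{eq:normal}
h(n)=m\ \Leftrightarrow\ (\exists u\in T)\ \langle n,m,u\rangle\in V.
\end{equation}
Indeed, the statement that the computation on input $n$ gives $m$, with its queries to $Y$ answered by a string $\rho$, is $\Sigma^0_{d+1}$. Let $u$ code $\rho$ and a witness for the leading quantifier, and put $u\in T$ if $\rho\prec Y$. For $Y=\emptyset$, the graph of $h$ is $\Sigma^0_{d+1}$, and we take $T=\omega$.

\subsection*{Construction}

We build four lists. All their index sets are computable in $Y$.

\subsubsection*{(A) A list which codes $Y$.}
Let $Y^*=Y\oplus\overline Y$. For $n\notin Y^*$, put the set $\{3n\}$ on the list. For $n\in Y^*$, put on it the two sets $\{3n,3n+1\}$ and $\{3n,3n+2\}$. The list has no repetitions, and the largest element of each set is private.

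\subsubsection*{(B) Rivals without repetitions.}
Let $h$ be partial computable in $Y\oplus\emptyset''$. Take $V\in\Pi^0_2$ and $T$ as in~(\ref{eq:normal}). For $n\in\omega$ and $v=\langle n,m,u\rangle$, define
\begin{align*}
N_n&=\{2\langle n,x\rangle:x\in\omega\},\\
E_v&=\{2v+1\}\cup\{y\in N_n: y<m\ \&\ v\in V\}.
\end{align*}
The list consists of all $N_n$, and of all $E_v$ with $u\in T$. It is a $\Sigma^0_3$ list without repetitions.

The number $2v+1$ is private to $E_v$. If $h(n)$ is undefined, every element of $N_n$ is private. If $h(n)$ is defined, every element $y\geq h(n)$ of $N_n$ is private. In the latter case, there is $u\in T$ with $v=\langle n,h(n),u\rangle\in V$, and then $E_v$ is an $h$-rival of $N_n$.

\subsubsection*{(C) Rivals with repetitions.}
Here a set which fails to become a rival may collapse to $N_n$, and this gains one quantifier. Let $d\in\{2,3\}$, and let $h$ be partial computable in $Y\oplus\emptyset^{(d)}$. Take $V\in\Pi^0_d$ and $T$ as in~(\ref{eq:normal}). For $n\in\omega$ and $v=\langle n,m,u\rangle$, define
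\begin{align*}
N_n&=\{\langle n,m',u'\rangle: m',u'\in\omega\}\setminus V,\\
E_v&=\{v\}\cup\{\langle n,m',u'\rangle\in N_n: m'<m\ \vee\ v\notin V\}.
\end{align*}
These sets are uniformly $\Sigma^0_d$. The list consists of all $E_v$ with $u\in T$. For such $v$, there are two possibilities.
\begin{itemize}
\item If $v\notin V$, then $E_v=N_n$.
\item If $v\in V$, then $m=h(n)$ and $v\in E_v\setminus N_n$. Since $\langle n,m',u'\rangle\geq m'$, the set $E_v$ is an $h$-rival of $N_n$. Moreover, $v$ is the only element of $E_v$ whose middle entry is at least $h(n)$.
\end{itemize}
The first possibility occurs for every $n$, by taking $m$ large. The second occurs for every $n\in\dom h$.

Call $v=\langle n,m,u\rangle$ \emph{late} if $u\in T$, and either $h(n)$ is undefined or $m\geq h(n)$. Every set of the list contains a late element: in the first case take $m$ large, and in the second case take $v$ itself.

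Furthermore, a late $v$ is private to $E_v$. To see this, let $F$ be a set of the list with $v\in F$. If $F=N_n$, then $v\notin V$, so $F=E_v$. Otherwise $F=E_w$ for some $w\in V$ with first entry $n$ and last entry in $T$. Since $m\geq h(n)$, the second item gives $v=w$.

\subsubsection*{(D) Pairs.}
Let $V$ be any $\Pi^0_d$ set. Let $R_n$ be the set of all triples with first entry $n$. For $\varepsilon\in\{0,1\}$, define the uniformly $\Sigma^0_d$ sets
\[
P_n^{\varepsilon}=\{2v+\varepsilon: v\in R_n\}\cup\{2v+1-\varepsilon: v\in R_n\setminus V\}.
\]
The list consists of all $P_n^\varepsilon$. Sets with different subscripts are disjoint. If $V\cap R_n=\emptyset$, then $P_n^0=P_n^1$. If $v\in V\cap R_n$, then $P_n^0\neq P_n^1$ and $2v+\varepsilon$ is private to $P_n^\varepsilon$. In either case the pair $\Gr_d(P_n^0)$, $\Gr_d(P_n^1)$ is learnable.

Suppose that $V$ comes from~(\ref{eq:normal}) for a total function $h\leq_T\emptyset^{(d)}$, with $T=\omega$. Then the list has no repetitions. Also, every element of $V\cap R_n$ is at least $h(n)$, so $P_n^1$ is an $h$-rival of $P_n^0$.

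\subsection*{Verification}

\begin{proof}[of Theorem~\ref{thm:lower}]
For $d\in\{2,3\}$, let $h_d(n)$ be the running time of $\Phi_n^{Y\oplus\emptyset^{(d)}}(n)$, undefined if the computation diverges. Any bound for $h_d$, together with $Y\oplus\emptyset^{(d)}$, computes $(Y\oplus\emptyset^{(d)})'$.

Take list (A), list (B) for $h_2$, and list (C) for $h_3$ with $d=3$. Make their elements disjoint by applying the maps $x\mapsto3x$, $x\mapsto 3x+1$, and $x\mapsto 3x+2$, respectively. This preserves private elements. It also preserves rivals, because no number is decreased. We suppress these maps from the notation.

Let $\K_a$ consist of the graphs $\Gr_3(E)$ for $E$ in lists (A) and (B). Let $\K_b$ be defined in the same way from all three lists. Both families are $Y$-enumerable and learnable, and $\K_a$ is Friedberg. By Theorem~\ref{thm:upper}, the stated conditions on $X$ are sufficient.

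Conversely, let $M\leq_T X$ learn either family. Lemma~\ref{lem:halting} gives $X\geq_T\emptyset'$, and so $X'\geq_T\emptyset''$. Next, we claim that
\[
n\notin Y^*\ \Leftrightarrow\ \text{some tuple locks $M$ on }\Gr_3(\{3n\}).
\]
If $n\notin Y^*$, this graph is a member, and Lemma~\ref{lem:lock}(a) applies. Suppose that $n\in Y^*$. By Lemma~\ref{lem:code}(c), a locking tuple would be realized in both $\Gr_3(\{3n,3n+1\})$ and $\Gr_3(\{3n,3n+2\})$. Then $M$ would be locked with the same value on two nonisomorphic members, which is impossible. This proves the claim. It follows that $Y$ and $\overline Y$ are both $\Sigma^0_2(X)$, so $Y\leq_T X'$.

By Lemma~\ref{lem:bound}, applied to list (B) with $M_n=M$, the set $X'$ computes a bound for $h_2$. Hence $X'\geq_T(Y\oplus\emptyset'')'$, which proves (a).

In particular, $X'\geq_T Y\oplus\emptyset'''$. If $M$ learns $\K_b$, then Lemma~\ref{lem:bound}, applied to list (C), shows that $X'$ also computes a bound for $h_3$. Hence $X'\geq_T(Y\oplus\emptyset''')'$, which proves (b). \qed
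\end{proof}

\begin{proof}[of Theorem~\ref{thm:uniform}]
For sufficiency, run the proof of Theorem~\ref{thm:upper} with the finite list of indices as a parameter. The tests are $\emptyset'$-effective uniformly in this parameter. The set $S$ is uniformly $\Pi^0_3$ in case (a), and uniformly $\Pi^0_4$ in case (b). So it is uniformly $\Sigma^0_2(X)$, and the learner of Lemma~\ref{lem:tests} is obtained uniformly.

For necessity, assume that $X$ uniformly learns the relevant pairs of graphs. By Lemma~\ref{lem:halting}, $X\geq_T\emptyset'$.

(a) Let $h(n)$ be the running time of $\Phi_n^{\emptyset''}(n)$ if this computation halts, and $0$ otherwise. Then $h$ is total and $h\leq_T\emptyset'''$. Take list (D) for $h$, with $d=3$. The assumption gives uniformly $X$-computable learners $M_n$ which separate $\Gr_3(P_n^0)$ and $\Gr_3(P_n^1)$. By Lemma~\ref{lem:bound}, $X'$ computes a bound for $h$. Since $X'\geq_T\emptyset''$, we obtain $X'\geq_T\emptyset'''$.

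(b) By (a), $X'\geq_T\emptyset'''$, so $\emptyset^{(4)}$ is c.e.\ in $X'$. Choose $V\in\Pi^0_3$ such that $n\in\emptyset^{(4)}$ if and only if $V\cap R_n\neq\emptyset$. Take list (D) for $V$, and let $M_n$ be uniformly $X$-computable learners for its pairs. Then $n\notin\emptyset^{(4)}$ if and only if $\Gr_3(P_n^0)\cong\Gr_3(P_n^1)$.

By Lemma~\ref{lem:lock}(a) and the correctness of $M_n$, these graphs are isomorphic if and only if there are tuples locking $M_n$ on them with the same value. This condition is $\Sigma^0_2(X)$. So the complement of $\emptyset^{(4)}$ is c.e.\ in $X'$ as well, and $X'\geq_T\emptyset^{(4)}$. \qed
\end{proof}

\section{Oracles which are low for learning}

An oracle $X$ is \emph{low} for a class of families if every family in the class which $X$ learns has a computable learner. Lowness for the class of all families is the notion of being \emph{low for learning structures} proposed in~\cite[Section~5]{BS}, with conjectures interpreted in an effective enumeration as in~\cite{BFS}.

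Recall that $G$ is \emph{$n$-generic} if, for every $\Sigma^0_n$ set $U$ of strings, some $\rho\prec G$ either belongs to $U$ or has no extension in $U$. The following lemma carries the forcing argument of~\cite{SS} over to structures; see also~\cite{Kal} for a related argument about selector functions. The copy presented to the learner can have any Turing degree, so $G$ need not be generic relative to it. Locking tuples allow us to work in a computable copy instead.

\begin{lemma}\label{lem:force}
Suppose that a $1$-generic set $G$ learns $\K$. There is a $\emptyset$-effective sequence of tests $\eta_{\rho,e,r}$, indexed by strings $\rho$ and numbers $e\geq0$, $r\geq1$, such that for every member $\A$:
\begin{enumerate}
\item[(a)] there are $e,r$ such that $\A\models\eta_{\rho,e,r}$ for all sufficiently long $\rho\prec G$;
\item[(b)] if $\rho\prec G$ and $\A\models\eta_{\rho,e,r}$, then $e$ is correct for $\A$.
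\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\Phi^G$ learn $\K$. The test $\eta_{\rho,e,r}$ says of a structure $\mathcal S$ that it has a tuple $\sigma$ of length $r$ for which there are no $\tau\supseteq\sigma$ and $\rho'\supseteq\rho$ with $\Phi^{\rho'}(\mathcal S[\tau]){\downarrow}\neq e$. This condition forbids a c.e.\ set of finite diagrams over $\sigma$, so it is a c.e.\ conjunction of universal formulas.

(a) Let $\sigma$ lock $M$ on $\A$ with value $e$, and let $r=|\sigma|$. Since $\A$ is computable, the set
\[
\{\rho':(\exists\tau\supseteq\sigma)\ \Phi^{\rho'}(\A[\tau]){\downarrow}\neq e\}
\]
is c.e. It contains no initial segment of $G$. So every sufficiently long $\rho\prec G$ has no extension in it.

(b) Since $\Phi^G$ is total, a witness for the test locks $M$ on $\A$ with value $e$. \qed
\end{proof}

\begin{theorem}\label{thm:low}
An oracle $X$ is low for learning structures if and only if there is a $1$-generic set $G$ with $X\leq_T G\leq_T\emptyset'$.
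\end{theorem}

\begin{proof}
Suppose that such a $G$ exists and that $X$ learns $\K$. Then $G$ learns $\K$. The set $S=\{(\rho,e,r):\rho\prec G\}$ is $\Sigma^0_2$. Attach the conjecture $e$ to $\eta_{\rho,e,r}$. By Lemmas~\ref{lem:force} and~\ref{lem:tests}, $\K$ has a computable learner.

For the converse, recall that a class $\mathcal F$ of total computable functions is \emph{$\mathbf{Ex}$-learnable} if some learner, reading the values of any $f\in\mathcal F$, converges to an index of $f$. Slaman and Solovay~\cite{SS} proved the following: if every class with an $X$-computable $\mathbf{Ex}$-learner has a computable one, then $X\leq_T G\leq_T\emptyset'$ for some $1$-generic $G$.

Let $\A_e$ be the disjoint union of infinitely many isolated vertices and of one cycle of length $\langle x,y\rangle+3$ for each pair with $\varphi_e(x)=y$. These graphs are uniformly computable, and $\A_e\cong\A_j$ if and only if $\varphi_e=\varphi_j$. Given $\mathcal F$, put $I=\{e:\varphi_e\in\mathcal F\}$.

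For $e\in I$, the values of $\varphi_e$ can be read effectively from any copy of $\A_e$. Conversely, a copy of $\A_e$ can be built effectively from these values. Neither procedure needs to know $e$. So an oracle learns $(\A_e)_{e\in I}$ if and only if it computes an $\mathbf{Ex}$-learner for $\mathcal F$. Hence the theorem of Slaman and Solovay applies to every $X$ which is low for learning structures. \qed
\end{proof}

The families used in this proof may have complicated index sets. For enumerable families the answer changes, and again repetitions cost one level.

\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item[(a)] Every $1$-generic set is low for finite families.
\item[(b)] Every $2$-generic set is low for enumerable Friedberg families, but some $1$-generic set is not.
\item[(c)] Every $3$-generic set is low for enumerable families, but no $2$-generic set below $\emptyset''$ is.
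\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the positive statements. Let $G$ learn $\K=(\A_i)_{i\in I}$, and take the tests of Lemma~\ref{lem:force}. For (a), choose for each member one test which it satisfies and which has $\rho\prec G$. Then apply Lemma~\ref{lem:tests} to these finitely many tests.

Now let $I$ be c.e. Call $\rho$ \emph{bad} if there are $j\in I$, $e$, and $r$ such that $\A_j\models\eta_{\rho,e,r}$ and $e$ is not correct for $\A_j$. No initial segment of $G$ is bad. The relation $\A_j\models\eta_{\rho,e,r}$ is $\Sigma^0_2$. If $\K$ is Friedberg, then $e$ is incorrect for $\A_j$ exactly when $e\neq j$. So in this case the set of bad strings is $\Sigma^0_2$.

In general, $e$ is incorrect for $\A_j$ exactly when $e\notin I$ or $\A_e\not\cong\A_j$. By Lemma~\ref{lem:force}, for $e,j\in I$ we have
\[
\A_e\not\cong\A_j\ \Leftrightarrow\ \exists\rho',e',r'\,\big(\A_j\models\eta_{\rho',e',r'}\ \&\ \A_e\not\models\eta_{\rho',e',r'}\big).
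\]
So the set of bad strings is $\Sigma^0_3$.

In both (b) and (c), genericity therefore gives $\rho_0\prec G$ with no bad extension. The computable set $S=\{(\rho,e,r):\rho\supseteq\rho_0\}$ satisfies the hypotheses of Lemma~\ref{lem:tests}, and $\K$ has a computable learner.

For the negative statements we use three standard facts (see~\cite{Jock}). There is a $1$-generic set whose jump computes $\emptyset''$. There is a $2$-generic set below $\emptyset''$. Finally, the function which lists a $2$-generic set in increasing order has no $\emptyset'$-computable bound.

Let $G\leq_T\emptyset''$ be any $2$-generic set, and let $h$ list $G$ in increasing order. Take $V\in\Pi^0_2$ as in~(\ref{eq:normal}), with $Y=\emptyset$ and $T=\omega$. Let $\K_C$ and $\K_D$ be the families of graphs $\Gr_2(E)$ given by lists (C) and (D), with $d=2$. Both are enumerable, and $\K_D$ is Friedberg. By Lemma~\ref{lem:bound}, a computable learner for either family would give a $\emptyset'$-computable bound for $h$. So neither has a computable learner.

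Since $Z_2=\emptyset$, the tests $\gamma_x$ are $\emptyset$-effective. In list (C), the set of late triples is computable in $G$. For each late $v$, attach to $\gamma_v$ the index of $E_v$. By Lemma~\ref{lem:tests}, $G$ learns $\K_C$. This completes (c).

In list (D), for each $v\in V\cap R_n$, attach to $\gamma_{2v+\varepsilon}$ the index of $P_n^\varepsilon$. If $X'\geq_T\emptyset''$, then $V$ is $\Sigma^0_2(X)$, and Lemma~\ref{lem:tests} shows that $X$ learns $\K_D$. Some such $X$ is $1$-generic, which completes (b). \qed
\end{proof}

No $3$-generic set is computable from $\emptyset'$. Thus Theorems~\ref{thm:low} and~\ref{thm:generic} show that lowness for finite families, for enumerable Friedberg families, for enumerable families, and for all families are four different notions.

\section{Conclusion}

Two problems remain. First, Theorem~\ref{thm:generic} finds the amount of genericity which guarantees lowness for enumerable families, but it does not describe all the low oracles. It would be interesting to know whether, below $\emptyset'$, lowness for enumerable families already implies lowness for all families.

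Second, our lower bounds are attained by graphs designed for the purpose. One may ask which familiar algebraic classes also attain them. In particular, is there a learnable enumerable family of abelian groups which $\emptyset''$ does not learn?

\end{document}
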